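\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Pm}{\mathbf{P}_{-}}
\newcommand{\Pp}{\mathbf{P}_{+}}

\begin{document}
\title{A short derivation of the three-term invariant measure\\ for a class of two-dimensional random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the irreducible nearest-neighbor random walks in the quarter plane that satisfy the four structural conditions of Adan and Dimitriou. They proved by compensation that the invariant measure of such a walk, when it is stable, is a linear combination of three product-form terms. We give a short and elementary proof, which also produces the normalized coefficients. Up to a rescaling of time, the conditions split each transition into a departure followed by an arrival. The cumulative sums of the measure after a departure then obey a single recursion, which a reflection argument solves.
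\end{abstract}

\section{Introduction}\label{intro}
In this note we revisit a class of random walks in the quarter plane that Adan and Dimitriou \cite{AD} singled out by four conditions on the transition probabilities, recalled below as Conditions A--D. Their main result \cite[Theorem 11]{AD} gives the invariant measure of every irreducible stable walk in the class. It has three product-form terms in the interior and two on each axis.

We know of two earlier derivations. Devos, Walraevens, Fiems and Bruneel \cite{devos} found the formula for two discrete-time queues with Bernoulli arrivals and a randomly alternating server, using generating functions and complex analysis; see also the account in \cite[Section 3]{AD}. The proof in \cite{AD} covers the whole class and adapts the compensation method of \cite{AWZ}. It works with nine types of equilibrium equations. Terms are added to repair the two boundaries in turn, a linear system is solved at each step, and the coefficient of a fourth term is shown to vanish. The equations near the origin then require a separate verification. For necessary conditions for an invariant measure to be a finite sum of geometric terms, we refer to \cite{chen}.

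Our argument draws on another line of work. Describing a queue by a recursion for its distribution function goes back to Lindley \cite{lindley}. In two dimensions, this function is the probability that a free walk stays in a quadrant; see \cite[Lemma 1.5]{PW}. When the free process has enough symmetry, such probabilities are alternating sums over a reflection group \cite{GZ,BBO,LLP}. The substitutions we use generate the group of the walk \cite{FIM}, and alternating sums over its orbits are a standard tool in enumeration \cite{BMM}. Closest to our argument is the work of Dieker and Moriarty \cite[Section 2]{DM}. For a Brownian motion in a wedge of angle $\pi/k$, pushed at each face parallel to the other face, they write the stationary distribution function as an alternating sum of $2k$ exponentials, of which $2k-3$ survive differentiation. We borrow this idea, in discrete form and with $k=3$.

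\paragraph{Contribution.} We show that Conditions A--D force the transitions, including those on the axes and at the origin, to factor into a departure and an arrival, up to a rescaling of time. This makes the reflection argument available for the whole class. Two one-line identities for cumulative sums then replace the nine types of equations, and the solution comes out normalized. No transform equation or linear system is solved. The only result we quote in the proof is that an irreducible Markov chain is positive recurrent if and only if it has a stationary distribution, which is then unique \cite[Theorem 1.7.7]{norris}. Our coefficients agree with those of \cite{AD} once one misprint there is corrected (Remark \ref{compare}).

Section \ref{model} contains the model and the proof. It also derives, from the same two lemmas, the companion result of \cite{AD} on a single product form. Section \ref{queue} interprets the argument for the queues of \cite{devos}, and Section \ref{discussion} comments on the role of the conditions.

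\section{The model and its equilibrium equations}\label{model}
Let $Q$ be an irreducible Markov chain on $S=\{0,1,\ldots\}^{2}$ with transition matrix $\mathbf{P}$ and jumps $(k,l)\in\{-1,0,1\}^{2}$. From $(m,n)$, the jump $(k,l)$ has probability $q_{k,l}$ if $m,n>0$, probability $q^{(h)}_{k,l}$ if $m>0=n$, probability $q^{(v)}_{k,l}$ if $n>0=m$, and probability $q^{(0)}_{k,l}$ at the origin. Jumps leaving $S$ have probability zero. We call $Q$ \emph{stable} if it is positive recurrent. The conditions of \cite{AD} are the following.

\medskip\noindent
\textbf{Condition A:} $q_{1,1}=q_{-1,-1}=0$.

\medskip\noindent
\textbf{Condition B:} On the axes,
\[
\begin{array}{llll}
q^{(h)}_{1,1}=q_{1,0},& q^{(h)}_{1,0}=q_{1,-1},& q^{(h)}_{-1,0}=q_{-1,0},& q^{(h)}_{-1,1}=q_{-1,1},\\[2mm]
q^{(v)}_{1,1}=q_{0,1},& q^{(v)}_{0,1}=q_{-1,1},& q^{(v)}_{0,-1}=q_{0,-1},& q^{(v)}_{1,-1}=q_{1,-1},
\end{array}
\]
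and at the origin, $q^{(0)}_{k,l}=q^{(h)}_{k,l}+q^{(v)}_{k,l}-q_{k,l}$ for $(k,l)=(1,0),(0,1),(1,1)$.

\medskip\noindent
\textbf{Condition C:} $q_{1,0}q_{-1,0}=q_{0,1}q_{0,-1}=q_{-1,1}q_{1,-1}$. We call the first of these equalities Condition C.1.

\medskip\noindent
\textbf{Condition D:} The probabilities $q_{1,0}$, $q_{0,1}$ are nonzero, and
\[
q^{(v)}_{1,0}=q_{1,0}+\frac{q_{1,-1}q_{0,1}}{q_{1,0}},\qquad
q^{(h)}_{0,1}=q_{0,1}+\frac{q_{-1,1}q_{1,0}}{q_{0,1}}.
\]

Conditions A, B, C.1 and D are assumed throughout. If one of $q_{-1,0}$, $q_{0,-1}$ were zero, both would be, by C.1. Then $m+n$ could never decrease, contradicting irreducibility. We may therefore define
\[
u=q_{-1,0},\qquad v=q_{0,-1},\qquad \alpha=\frac{q_{1,-1}}{v},\qquad \beta=\frac{q_{-1,1}}{u},\qquad \eta=\frac{q_{0,1}}{u}=\frac{q_{1,0}}{v},
\]
\[
b(x,y)=1+\alpha x+\beta y+\eta xy,\qquad \theta=(u+v)\,b(1,1).
\]
We introduce two stochastic matrices on $S$. The \emph{departure} $\Pm$ moves $(m,n)$ to $((m-1)^{+},n)$ with probability $u/(u+v)$, and to $(m,(n-1)^{+})$ otherwise. The \emph{arrival} $\Pp$ adds a random vector $(\xi_{1},\xi_{2})\in\{0,1\}^{2}$ with generating function $b(x,y)/b(1,1)$.

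\begin{lemma}\label{factor} (Factorization)
Under Conditions A, B, C.1, D, we have $\mathbf{P}-\mathbf{I}=\theta(\Pm\Pp-\mathbf{I})$.
\end{lemma}
\begin{proof}
By the conditions, the nonzero jumps of $Q$ have the following probabilities:
\[
\begin{array}{l|ccccccc}
 &(-1,0)&(0,-1)&(-1,1)&(1,-1)&(1,0)&(0,1)&(1,1)\\ \hline
m,n>0 & u&v&u\beta&v\alpha&v\eta&u\eta&0\\
m>0=n & u&0&u\beta&0&v\alpha&u\eta+v\beta&v\eta\\
n>0=m & 0&v&0&v\alpha&u\alpha+v\eta&u\beta&u\eta\\
m=n=0 & 0&0&0&0&(u+v)\alpha&(u+v)\beta&(u+v)\eta
\end{array}
\]
The four rows list the coefficients of $x^{k}y^{l}$, $(k,l)\neq(0,0)$, in
\[
\Big(\frac{u}{x}+\frac{v}{y}\Big)b(x,y),\qquad \Big(\frac{u}{x}+v\Big)b(x,y),\qquad \Big(u+\frac{v}{y}\Big)b(x,y),\qquad (u+v)\,b(x,y).
\]
These are the generating functions of the jumps of $\theta\Pm\Pp$ in the four regions. So the two sides of the identity agree off the diagonal. Both have zero row sums, so they also agree on it.
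\end{proof}

The equilibrium equations $\pi=\pi\mathbf{P}$ thus take the form
\begin{equation}\label{equil}
\pi=\pi\Pm\Pp.
\end{equation}
Set
\[
\rho_{1}=\frac{q_{1,0}+q_{1,-1}}{q_{-1,0}+q_{-1,1}}=\frac{v(\alpha+\eta)}{u(1+\beta)},\qquad
\rho_{2}=\frac{q_{0,1}+q_{-1,1}}{q_{0,-1}+q_{1,-1}}=\frac{u(\beta+\eta)}{v(1+\alpha)},\qquad \rho=\rho_{1}\rho_{2}.
\]
Suppose that $Q$ is stable, with stationary distribution $\pi$. For $m\geq1$, equating the flows between columns $m$ and $m+1$ gives $\sum_{n}\pi_{m+1,n}=\rho_{1}\sum_{n}\pi_{m,n}$, by the first two rows of the table. The column masses are positive and summable, so $\rho_{1}<1$. By symmetry, stability implies
\begin{equation}\label{stab}
\rho_{1}<1,\qquad \rho_{2}<1.
\end{equation}

\subsection{The reflection procedure}\label{reflect}
We solve \eqref{equil} in three steps.
\begin{enumerate}
\item We look for $\pi$ in the form $\nu\Pp$, and give a criterion on the cumulative sums of $\nu$ (Lemma \ref{criterion}).
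\item Condition C supplies six products that are admissible in this criterion (Lemma \ref{six}).
\item Their alternating sum is the cumulative sum of three geometric terms (Theorem \ref{main}).
\end{enumerate}
For an absolutely summable $\mu:S\to\mathbb{R}$, let
\[
F_{\mu}(m,n)=\sum_{0\leq i<m}\ \sum_{0\leq j<n}\mu_{i,j},\qquad (m,n)\in S.
\]
This function vanishes on both axes and determines $\mu$. For $\gamma,\delta>0$, let
\[
\Phi(\gamma,\delta)=\theta^{-1}(u\gamma+v\delta)\,b(1/\gamma,1/\delta),\qquad\text{so that }\Phi(1,1)=1.
\]

\begin{lemma}\label{criterion} (Cumulative sums)
Assume Conditions A, B, C.1, D. Let $\nu:S\to\mathbb{R}$ be absolutely summable with sum $1$. Suppose that, on all of $S$, $F_{\nu}$ is a finite linear combination of products $\gamma^{m}\delta^{n}$ with $\gamma,\delta>0$ and $\Phi(\gamma,\delta)=1$. Then $Q$ is stable, and its stationary distribution is $\nu\Pp$.
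\end{lemma}
\begin{proof}
Put $\pi=\nu\Pp$. For all $m,n\geq1$,
\begin{align}
F_{\pi}(m,n)&=\mathbb{E}\,F_{\nu}(m-\xi_{1},n-\xi_{2}),\label{up}\\
F_{\pi\Pm}(m,n)&=\frac{uF_{\pi}(m+1,n)+vF_{\pi}(m,n+1)}{u+v}.\label{down}
\end{align}
The second identity holds because, for $m\geq1$, we have $(i-1)^{+}<m$ exactly when $i<m+1$.

The arguments of $F_{\nu}$ in \eqref{up} lie in $S$, so \eqref{up} multiplies each product $\gamma^{m}\delta^{n}$ by $b(1/\gamma,1/\delta)/b(1,1)$. The arguments of $F_{\pi}$ in \eqref{down} have positive coordinates, so \eqref{down} multiplies it further by $(u\gamma+v\delta)/(u+v)$. The total factor is $\Phi(\gamma,\delta)=1$. Hence $F_{\pi\Pm}=F_{\nu}$, that is, $\pi\Pm=\nu$. Multiplying by $\Pp$ gives \eqref{equil}, so $\pi=\pi\mathbf{P}$.

It remains to settle the sign of $\pi$. We have $|\pi|\leq|\pi|\mathbf{P}$, and both sides have the same finite nonzero sum, so $|\pi|$ is invariant. Thus $Q$ is stable. The finite nonnegative invariant measures $|\pi|$ and $|\pi|-\pi$ are multiples of the stationary distribution, and hence so is $\pi$. The multiple is $1$, since $\pi$ has sum $1$.
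\end{proof}

The second equality in Condition C says that $\eta=\alpha\beta$. Under Condition C we therefore have
\begin{equation}\label{indep}
b(x,y)=(1+\alpha x)(1+\beta y),\qquad \rho_{1}=\frac{v\alpha}{u},\qquad \rho_{2}=\frac{u\beta}{v}.
\end{equation}

\begin{lemma}\label{six} (Reflections)
Under Conditions A, B, C, D, the function $\Phi$ equals $1$ at
\begin{equation}\label{orbit}
(1,1),\quad(\rho_{1},1),\quad(\rho_{1},\rho),\quad(\rho,\rho),\quad(\rho,\rho_{2}),\quad(1,\rho_{2}).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{indep},
\[
\theta\,\Phi(\gamma,\delta)=(u\gamma+v\delta)\Big(1+\frac{\alpha}{\gamma}\Big)\Big(1+\frac{\beta}{\delta}\Big)
=\Big[u\Big(\gamma+\frac{\rho_{1}\delta}{\gamma}\Big)+u\alpha+v\delta\Big]\Big(1+\frac{\beta}{\delta}\Big).
\]
So $\Phi$ is unchanged by $\gamma\mapsto\rho_{1}\delta/\gamma$ and, symmetrically, by $\delta\mapsto\rho_{2}\gamma/\delta$. Applying these substitutions alternately to $(1,1)$ produces \eqref{orbit}.
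\end{proof}

\begin{theorem}\label{main} (Main result; \cite[Theorem 11]{AD})
Let $Q$ be irreducible and satisfy Conditions A, B, C, D. Then $Q$ is stable if and only if $\rho_{1}<1$ and $\rho_{2}<1$. In that case its stationary distribution is
\begin{equation}\label{sol}
\pi_{m,n}=\begin{cases}
c_{0}\rho_{1}^{m}\rho^{n}+c_{1}\rho^{m+n}+d_{1}\rho^{m}\rho_{2}^{n},& m,n>0,\\
z_{1}\rho^{n}+z_{2}\rho_{2}^{n},& m=0,\ n\geq0,\\
e_{0}\rho_{1}^{m}+e_{1}\rho^{m},& m\geq0,\ n=0,
\end{cases}
\end{equation}
where $\rho=\rho_{1}\rho_{2}$ and, with $\kappa=(1-\rho)/\big((1+\alpha)(1+\beta)\big)$,
\begin{equation}\label{coef}
\begin{aligned}
c_{0}&=\kappa(1-\rho_{1})(1+\alpha/\rho_{1})(1+\beta/\rho), &\quad c_{1}&=-\kappa(1-\rho)(1+\alpha/\rho)(1+\beta/\rho),\\
d_{1}&=\kappa(1-\rho_{2})(1+\alpha/\rho)(1+\beta/\rho_{2}),\\
e_{0}&=\kappa(1-\rho_{1})(1+\alpha/\rho_{1}), & e_{1}&=-\kappa\rho_{2}(1-\rho_{1})(1+\alpha/\rho),\\
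z_{2}&=\kappa(1-\rho_{2})(1+\beta/\rho_{2}), & z_{1}&=-\kappa\rho_{1}(1-\rho_{2})(1+\beta/\rho).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
We have seen that stability implies \eqref{stab}. Assume \eqref{stab}, write $g_{\gamma}(m)=(1-\gamma)\gamma^{m}$ for the geometric distribution, and let
\begin{equation}\label{nu}
\nu_{m,n}=g_{\rho_{1}}(m)g_{\rho}(n)-g_{\rho}(m)g_{\rho}(n)+g_{\rho}(m)g_{\rho_{2}}(n).
\end{equation}
Then $\nu$ is absolutely summable with sum $1-1+1=1$, and for all $(m,n)\in S$,
\begin{align}
F_{\nu}(m,n)&=(1-\rho_{1}^{m})(1-\rho^{n})-(1-\rho^{m})(1-\rho^{n})+(1-\rho^{m})(1-\rho_{2}^{n})\notag\\
&=1-\rho_{1}^{m}+\rho_{1}^{m}\rho^{n}-\rho^{m}\rho^{n}+\rho^{m}\rho_{2}^{n}-\rho_{2}^{n}.\label{cdf}
\end{align}
These are the products attached to the six points \eqref{orbit}. By Lemmas \ref{criterion} and \ref{six}, $Q$ is stable and $\pi=\nu\Pp$.

We now read off the coefficients. By \eqref{indep}, $\xi_{1}$ and $\xi_{2}$ are independent Bernoulli variables with odds $\alpha$ and $\beta$. So $\Pp$ turns each term $g_{\gamma}(m)g_{\delta}(n)$ of \eqref{nu} into
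\[
\frac{(1-\gamma)(1-\delta)}{(1+\alpha)(1+\beta)}\Big(1+\frac{\alpha}{\gamma}\Big)^{\min(m,1)}\Big(1+\frac{\beta}{\delta}\Big)^{\min(n,1)}\gamma^{m}\delta^{n}.
\]
For $m,n>0$ this gives $c_{0},c_{1},d_{1}$. For $m>0=n$ it gives $e_{0},e_{1}$, the last two terms of \eqref{nu} merging through $(1-\rho_{2})-(1-\rho)=-\rho_{2}(1-\rho_{1})$. The case $n>0=m$ is symmetric. At the origin it gives $\kappa(1-\rho_{1})(1-\rho_{2})$, which equals both $e_{0}+e_{1}$ and $z_{1}+z_{2}$.
\end{proof}

\begin{remark}\label{compare}\upshape
The coefficients are written differently in \cite[Subsection 2.1]{AD}, so we record the translation. The polynomials used there are, by Lemma \ref{factor} and $\eta=\alpha\beta$,
\begin{align*}
Q_{E}(\delta)&:=q_{1,-1}\delta^{2}+q_{1,0}\delta=v\alpha\delta(\delta+\beta),\\
V_{E}(\delta)&:=q^{(v)}_{1,-1}\delta^{2}+q^{(v)}_{1,0}\delta+q^{(v)}_{1,1}=\alpha(u+v\delta)(\delta+\beta),\\
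L(\delta)&:=q^{(v)}_{0,-1}\delta^{2}-(1-q^{(v)}_{0,0})\delta+q^{(v)}_{0,1}=(u+v\delta)(\delta+\beta)-\theta\delta.
\end{align*}
Where $\Phi(\gamma,\delta)=1$, we have $\theta\delta=(u\gamma+v\delta)(1+\alpha/\gamma)(\delta+\beta)$, and so
\[
M(\gamma,\delta):=V_{E}(\delta)/\gamma+L(\delta)=u(1-\gamma)(1+\alpha/\gamma)(\delta+\beta).
\]
Exchanging $(u,\alpha,\gamma)$ with $(v,\beta,\delta)$ gives the horizontal counterparts $Q_{N}(\gamma)$, $H_{N}(\gamma)$, $W(\gamma)$ and $N(\gamma,\delta):=H_{N}(\gamma)/\delta+W(\gamma)$. The ratios prescribed in \cite{AD} then become
\begin{gather*}
\frac{e_{0}}{c_{0}}=\frac{Q_{N}(\rho_{1})}{H_{N}(\rho_{1})}=\frac{1}{1+\beta/\rho},\qquad
\frac{z_{2}}{d_{1}}=\frac{Q_{E}(\rho_{2})}{V_{E}(\rho_{2})}=\frac{1}{1+\alpha/\rho},\\
\frac{c_{1}}{c_{0}}=-\frac{M(\rho,\rho)}{M(\rho_{1},\rho)}=-\frac{(1-\rho)(1+\alpha/\rho)}{(1-\rho_{1})(1+\alpha/\rho_{1})},\qquad
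\frac{d_{1}}{c_{1}}=-\frac{N(\rho,\rho_{2})}{N(\rho,\rho)}=-\frac{(1-\rho_{2})(1+\beta/\rho_{2})}{(1-\rho)(1+\beta/\rho)},\\
\frac{z_{1}}{c_{0}}=-\frac{Q_{E}(\rho)(\rho^{-1}-\rho_{1}^{-1})}{M(\rho_{1},\rho)}=-\frac{\rho_{1}(1-\rho_{2})}{(1-\rho_{1})(1+\alpha/\rho_{1})},\\
\frac{e_{1}}{c_{1}}=-\frac{Q_{N}(\rho)(\rho_{2}^{-1}-\rho^{-1})}{N(\rho,\rho)}=\frac{\rho_{2}(1-\rho_{1})}{(1-\rho)(1+\beta/\rho)},
\end{gather*}
in agreement with \eqref{coef}. We have corrected one misprint: the formula for $z_{1}$ in \cite[Lemma 6]{AD} has the denominator $M(\rho,\rho)$ in place of $M(\rho_{1},\rho)$. The example in \cite[Subsection 3.1]{AD} uses the correct value.
\end{remark}

\subsection{The case $q_{1,-1}=q_{-1,1}=0$: One product-form term}\label{single}
Lemmas \ref{factor} and \ref{criterion} use only the first equality in Condition C. They therefore also yield the second result of \cite{AD}.

\begin{theorem}\label{main2} (\cite[Theorem 15]{AD})
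Let $Q$ be irreducible and satisfy Conditions A, B, C.1, D, with $q_{1,-1}=q_{-1,1}=0$. Then $Q$ is stable if and only if $\rho_{1}<1$ and $\rho_{2}<1$. In that case, with $\eta=q_{0,1}/q_{-1,0}$,
\[
\pi_{m,n}=(1-\rho_{1})(1-\rho_{2})\rho_{1}^{m}\rho_{2}^{n}\times
\begin{cases}1/\eta,& m,n>0,\\ 1/(1+\eta),& mn=0.\end{cases}
\]
\end{theorem}
\begin{proof}
Again \eqref{stab} is necessary, so assume it. Now $\alpha=\beta=0$, $\rho_{1}=v\eta/u$ and $\rho_{2}=u\eta/v$, whence
\[
\theta\,\Phi(\gamma,\delta)=u(\gamma+\rho_{1}/\gamma)+v(\delta+\rho_{2}/\delta).
\]
Thus $\Phi=1$ on $\{1,\rho_{1}\}\times\{1,\rho_{2}\}$. Lemma \ref{criterion} applies to $\nu_{m,n}=g_{\rho_{1}}(m)g_{\rho_{2}}(n)$, since $F_{\nu}(m,n)=(1-\rho_{1}^{m})(1-\rho_{2}^{n})$. On the axes, $\pi_{m,n}=\nu_{m,n}/(1+\eta)$. In the interior, $\pi_{m,n}=(\nu_{m,n}+\eta\nu_{m-1,n-1})/(1+\eta)=\nu_{m,n}/\eta$, because $\rho_{1}\rho_{2}=\eta^{2}$.
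\end{proof}

\section{A queueing example}\label{queue}
In each time slot of the model of \cite{devos}, a server picks the first of two queues with probability $a$, and the second otherwise. It removes one job from that queue if there is one. The queues then independently receive one job each, with probabilities $\lambda_{1}$ and $\lambda_{2}$. Take $a,\lambda_{1},\lambda_{2}\in(0,1)$ and write $\bar{x}=1-x$. The transition matrix is exactly $\Pm\Pp$, and Conditions A--D hold, with
\[
u=a\bar{\lambda}_{1}\bar{\lambda}_{2},\qquad v=\bar{a}\bar{\lambda}_{1}\bar{\lambda}_{2},\qquad \alpha=\lambda_{1}/\bar{\lambda}_{1},\qquad \beta=\lambda_{2}/\bar{\lambda}_{2},\qquad\theta=1.
\]
By Theorem \ref{main}, the queues are stable exactly when $\lambda_{1}<a$ and $\lambda_{2}<\bar{a}$. Then $\kappa=1-\lambda_{1}-\lambda_{2}$ and
\[
c_{0}=\frac{\kappa(a-\lambda_{1})}{a\bar{a}\lambda_{1}\bar{\lambda}_{1}},\qquad
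c_{1}=-\frac{\kappa^{2}}{\lambda_{1}\bar{\lambda}_{1}\lambda_{2}\bar{\lambda}_{2}},\qquad
d_{1}=\frac{\kappa(\bar{a}-\lambda_{2})}{a\bar{a}\lambda_{2}\bar{\lambda}_{2}},
\]
as in \cite[Subsection 3.1]{AD}. The measure $\nu=\pi\Pm$ in \eqref{nu} is the stationary law of the queue lengths after the service and before the arrivals.

Conversely, Lemma \ref{factor} and \eqref{indep} show that every irreducible walk satisfying Conditions A--D has the same equilibrium equations as such a pair of queues. One takes $a=u/(u+v)$, $\lambda_{1}=\alpha/(1+\alpha)$ and $\lambda_{2}=\beta/(1+\beta)$. The three-term formulas of \cite{devos} and \cite{AD} are therefore equivalent, and Section \ref{model} proves both.

\section{Discussion}\label{discussion}
The proof separates the conditions into two groups.
\begin{enumerate}
\item Conditions A, B, C.1 and D give the factorization. The axes then enter only through the truncation $(\cdot)^{+}$, which disappears from \eqref{down}. This is why the equilibrium equations at the boundaries and near the origin need no separate treatment.
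\item The rest of Condition C makes $\xi_{1}$ and $\xi_{2}$ independent, and the two reflections then generate the six points \eqref{orbit}. Passing from $F_{\nu}$ back to $\nu$ multiplies $\gamma^{m}\delta^{n}$ by $(1-\gamma)(1-\delta)$. This removes the three terms of \eqref{cdf} with $\gamma=1$ or $\delta=1$, as differentiation does in \cite[Section 2]{DM}. The other three are the terms found by compensation, in the same order.
\end{enumerate}
Lemma \ref{criterion} places no bound on the number of products. We have not examined whether it can produce walks with more than three terms, a question raised in \cite[Section 4]{AD}.

\end{document}
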